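# The Minimax Bias of a Pseudo-Outcome: Limits of Counterfactual Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound for Forster–Warmuth counterfactual regression is an oracle error plus the conditional bias of a learned pseudo-outcome. We determine how small this bias can be when the pseudo-outcome is an arbitrary function learned from $n$ observations. Outcomes are bounded, and the covariate density on $[0,1]^d$ is bounded above and below. For the treatment effect given all confounders, under overlap and Hölder smoothness, the product of the two nuisance rates is optimal, so higher-order corrections cannot improve it. For the proximal treatment effect, we assume an $\alpha$-Hölder observed law and an unknown, severely ill-posed operator obeying a two-sided link condition. We find the minimax exponent for every Hölder smoothness of the two bridge functions. It never exceeds $2\alpha/(4\alpha+d)$, and it is attained by estimating the bridges at several resolutions. When one bridge is $\beta$-Hölder and the other is only bounded, the same limit decides whether any estimator attains the oracle rate. That rate is attainable for effects of smoothness below $\min\{2\alpha,\ \alpha+\beta+2\alpha\beta/d\}$ and unattainable above. The results extend to a scalar shadow variable when the smoothness imposed on the inverse response probability is at most $\alpha$.

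*Keywords:* Pseudo-outcome, Minimax lower bound, Proximal causal inference, Ill-posed inverse problem, Forster–Warmuth estimator

## 1 Introduction

### 1.1 Pseudo-outcomes and their bias

In causal inference and missing data, a regression function $m^\star(x)$ often has a response that is not observed. Yang, Kuchibhotla and Tchetgen Tchetgen (2023), hereafter YKT, estimate such functions in two stages. A first sample is used to learn a function $\hat f$ of one observation $O$. On a second sample of size $n$, the Forster–Warmuth (FW) learner $\hat m_J$ regresses $\hat f(O)$ on $J$ basis functions of $X$.

Put $H_{\hat f}(x)=\mathbb E[\hat f(O)\mid X=x,\hat f]$. Corollary 1 of YKT states that if $\mathbb E[\hat f^2(O)\mid X,\hat f]\le\sigma^2$ and the density of $X$ is at most $M$, then

$$
\big(\mathbb E[\|\hat m_J-m^\star\|_2^2\mid\hat f]\big)^{1/2}\le\sqrt{2\sigma^2J/n}+\sqrt{2M}\,E_J(m^\star)+\sqrt6\,\|H_{\hat f}-m^\star\|_2, \tag{1}
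$$

where $E_J$ is the $L_2$ approximation error of the basis. The first two terms would be present for an oracle. Since (1) allows any $\hat f$, its reach is set by the smallest possible value of the third term.

YKT take $\hat f$ to be an estimated influence function, and they raise two questions. Can higher-order influence functions give more accurate pseudo-outcomes? Can the oracle rate be attained when the nuisance functions solve severely ill-posed equations? We approach both by treating the third term of (1) as a minimax problem.

Earlier lower bounds measure other things. Kennedy et al. (2024) and Liu and Neykov (2026) bound the risk of estimating a smooth conditional average treatment effect (CATE). A pseudo-outcome can have a much smaller bias than the error of any such estimate, because it also sees the new unit's treatment and outcome. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) prove that first-order debiasing is optimal for scalar functionals when no smoothness is available. Here the learner knows the smoothness and may use it in any way.

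### 1.2 Severely ill-posed bridge equations

Our main results concern proximal causal inference (Cui et al., 2024) and shadow variables. YKT bound the bias by the error of one bridge estimate times the projected error of the other. Under severe ill-posedness the first factor decays only logarithmically.

We find the exact exponent of the minimax bias. For example, suppose all nuisance functions are $\alpha$-Hölder and the proxies have dimension $d'$. The exponents of $1/n$ are then as follows.

| Setting | Exponent of the bias |
|---|---|
| Unconfoundedness, minimax (Theorem 2) | $2\alpha/(2\alpha+d)$ |
| Severe ill-posedness, minimax (Theorem 3) | $2\alpha/(4\alpha+d)$ |
| Corollary 3 of YKT with a logarithmic bridge rate | $\alpha/(2\alpha+d+d')$ |

So their rate can be improved by a power of $n$, but no pseudo-outcome reaches bias $n^{-1/2}$, however smooth the bridges are.

Sverdrup and Cui (2023) obtain oracle rates for the proximal CATE from assumed nuisance rates. Bennett et al. (2023) and Ghassami et al. (2025) obtain fast rates under source conditions, which we do not impose. Graham and Rotnitzky (2026) study continuity and pathwise differentiability of marginal functionals under norm bounds on the bridges. Shen et al. (2025) bound the risk of estimating the solution itself when covariates are present. To our knowledge, none of these works bounds the bias of all pseudo-outcomes from below.

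### 1.3 Organization and notation

**Organization.** Section 2 defines the minimax bias and gives a general lower bound. Section 3 treats the CATE, and Section 4 treats outcomes missing not at random. All proofs are in the supplement.

**Notation.** Covariates lie in $[0,1]^d$, and
$$r(s)=\frac{s}{2s+d}.$$
For $s>0$, $\Sigma(s,M)$ is the ball of radius $M$ in the Hölder space of order $s$, and $\Sigma(0,M)$ is the set of functions bounded by $M$. We write $|\cdot|$ for Euclidean and $\ell_2$ norms, and $\|\cdot\|_2$ for the $L_2(P_X)$ norm. Constants $c,C$ depend only on fixed parameters, and $\ell_n$ denotes a factor $C(\log n)^C$. These may change between occurrences. The sample size is taken sufficiently large.

## 2 The Minimax Bias of a Pseudo-Outcome

A *learned pseudo-outcome* is any measurable function $\hat f(o)=\hat f(o;O_1,\dots,O_n)$. For a model $\mathcal P$, define

$$
\mathfrak B_n(\mathcal P)^2=\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\|H_{\hat f}-m^\star\|_2^2,\qquad
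\mathfrak R_n(\mathcal P)^2=\inf_{\hat m}\sup_{P\in\mathcal P}\mathbb E\|\hat m-m^\star\|_2^2 .
$$

The loss is infinite if $H_{\hat f}$ is undefined. An estimator $\hat m(X)$ is a particular pseudo-outcome, so $\mathfrak B_n\le\mathfrak R_n$. The first infimum also covers influence functions with arbitrary $U$-statistic corrections computed from the training sample.

Our lower bounds use only one property of $\hat f$: the value $H_{\hat f}(x)$ is linear in the conditional law of $O$ given $X=x$.

**Theorem 1.** *Draw $P$ from a prior on laws in $\mathcal P$ with uniform $X$. Suppose that for each $x$ there are a uniform variable $\sigma\in\{\pm1\}^2$ and an independent variable $V$ that together determine $P(\cdot\mid x)=P_{\sigma,V}$ and $m^\star(x)=m_{\sigma,V}$. Let $Q_\sigma$ be the law of $(V,O_1,\dots,O_n)$ given $\sigma$. Suppose each $Q_\sigma$ is within total variation distance $\eta$ of one law $Q_0$, under which $V$ has its prior distribution. For a unit vector $(c_\sigma)\in\mathbb R^4$, possibly depending on $x$ and $V$, put $\Delta_x=\sum_\sigma c_\sigma m_{\sigma,V}$.*

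*(a) If $\sum_\sigma c_\sigma P_{\sigma,V}=0$, then*
$$
\mathfrak B_n(\mathcal P)^2\ge\frac14\int\Big(\mathbb E\Delta_x^2-4\eta\sup_V\Delta_x^2\Big)dx .
$$

*(b) If $\sum_\sigma c_\sigma=0$, the same bound holds for $\mathfrak R_n(\mathcal P)^2$.*

The proof is in Section S.1. It combines the linearity obstruction to unbiased estimation (Halmos, 1946) with the testing arguments of Le Cam and Assouad (see Tsybakov, 2009). Part (b) is a standard form of the latter.

**Remark 2.1.** Any second stage that consistently estimates $H_{\hat f}$ inherits the whole bias as its own sample grows. At a finite sample size, smoothing can average some of the bias away, as in Kennedy (2023) and Fisher and Fisher (2023). A lower bound on $\mathfrak B_n(\mathcal P)$ therefore need not bound the risk over a submodel with a smoother target. Section 3.3 gives a model in which it nevertheless locates the oracle threshold for all estimators. ⋄

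## 3 Pseudo-Outcomes for the CATE

### 3.1 Unconfoundedness

Let $O=(X,A,Y)$, $\pi(x)=\mathbb P(A=1\mid X=x)$, $\mu_a(x)=\mathbb E[Y\mid A=a,X=x]$ and $m^\star=\mu_1-\mu_0$. The model $\mathcal P_{\rm u}$ requires:

- $|Y|\le1$, a covariate density in $[1/M,M]$, and $1/M\le\pi\le1-1/M$;
- $\pi\in\Sigma(\alpha_\pi,M)$ and $\mu_0,\mu_1\in\Sigma(\alpha_\mu,M)$.

**Theorem 2.** *For $\alpha_\pi,\alpha_\mu>0$ and $M\ge4$,*
$$
\mathfrak B_n(\mathcal P_{\rm u})\asymp n^{-r(\alpha_\pi)-r(\alpha_\mu)} .
$$
*The doubly robust pseudo-outcome attains this rate.*

The proof is in Section S.2. The product term in Section S.2.2 of YKT is thus optimal among all learned pseudo-outcomes.

### 3.2 Proximal causal inference

Now let $O=(X,A,Z,W,Y)$, with proxies $Z,W\in[0,1]^{d'}$. Fix an orthonormal basis $e=(e_j)_{j\ge0}$ of $L_2([0,1]^{d'})$ with $e_0\equiv1$. Assume that, for each fixed order, the derivatives of $e_j$ up to that order are bounded by a polynomial in $j$. Trigonometric and Legendre bases qualify. For $\varsigma>0$, put
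$$
\lambda_j=\exp(-\lceil j/2\rceil^{\varsigma}),\qquad \Lambda=\operatorname{diag}(\lambda_j).
$$
The values come in pairs, as for the sines and cosines of a convolution on the circle.

Let $t_a(z,w\mid x)$ be the density of $(A=a,Z,W)$ given $X=x$, and let
$$T_a(x)=\mathbb E[\mathbb 1\{A=a\}\,e(Z)e(W)^\top\mid X=x].$$
For $\alpha>0$ and $\beta_q,\beta_h\ge0$, the model $\mathcal P_{\rm p}$ imposes the following conditions for $a=0,1$ and every $x$.

**(B)** $|Y|\le1$, and both $t_a$ and the density $p_X$ of $X$ take values in $[1/M,M]$.

**(S)** The functions $t_a$ and $\mathbb E[Y\mid Z=z,A=a,X=x]$ belong to $\Sigma(\alpha,M)$.

**(BF)** There are $q_a\in\Sigma(\beta_q,M)$ and $h_a\in\Sigma(\beta_h,M)$ with
$$
\mathbb E[\mathbb 1\{A=a\}q_a(Z,X)\mid W,X]=1,\qquad \mathbb E[Y-h_a(W,X)\mid Z,A=a,X]=0 .
$$

**(IP)** For every $u\in\ell_2$, both $|T_a(x)u|$ and $|T_a(x)^\top u|$ lie between $|\Lambda u|/M$ and $M|\Lambda u|$.

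The target is $m^\star(x)=\mathbb E[h_1(W,X)-h_0(W,X)\mid X=x]$, which is the CATE under the proximal identification assumptions.

Condition (IP) is a two-sided link condition of the kind used by Chen and Christensen (2018). It makes the sieve measure of ill-posedness exponential in a power of the sieve dimension. It is imposed at each $x$ because conditional expectation does not smooth functions of $X$ alone, a point stressed by Shen et al. (2025). The operators $T_a(x)$ are unknown, and $p_X$ need not be smooth.

Three quantities determine the rate. The first two are the testing rate (Ingster, 1987) and the estimation rate of an $\alpha$-smooth function:
$$\rho_{\rm t}=n^{-r(2\alpha)},\qquad \rho_{\rm e}=n^{-r(\alpha)}.$$
The third is an effective sample size $N(\rho)$ for a direction with singular value $\rho\in[\rho_{\rm t},1]$. It comes with an accuracy $\delta(\rho;\beta)$ for a $\beta$-smooth bridge in that direction:
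$$
N(\rho)=\min\{n\rho^2,\ n^2\rho^{4+d/\alpha}\},\qquad
\delta(\rho;\beta)=\min\{N(\rho)^{-r(\beta)},\ \rho_{\rm e}/\rho\}. \tag{2}
$$

The term $n\rho^2$ is the usual strength of an instrument. When $\rho<\rho_{\rm e}$, the operator can rotate freely across $\rho^{-d/\alpha}$ cells without the rotations being learnable. The effective sample size then drops to $(n\rho^2)^2/\rho^{-d/\alpha}$, as with many weak instruments (Mikusheva and Sun, 2022). Note that $N(\rho_{\rm t})=1$.

**Theorem 3.** *Let $r_-=r(\min\{\beta_q,\beta_h\})$ and $t^\star=(r(\alpha)-r_-)_+/(1-2r_-)$, and define*
$$
\theta=\min\Big\{\frac{2\alpha}{4\alpha+d},\ \ t^\star+\big(r(\beta_q)+r(\beta_h)\big)(1-2t^\star)\Big\}.
$$
*Then*
$$
n^{-\theta}=\max_{\rho_{\rm t}\le\rho\le1}\rho\,\delta(\rho;\beta_q)\,\delta(\rho;\beta_h), \tag{3}
$$
*and for every sufficiently large fixed $M$,*
$$
\mathfrak B_n(\mathcal P_{\rm p})=n^{-\theta+o(1)} .
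$$
*For each $\varepsilon>0$, the rate $n^{-\theta+\varepsilon}$ is attained by a doubly robust pseudo-outcome satisfying $\mathbb E[\hat f^2(O)\mid X,\hat f]\le C$.*

The proof is in Sections S.3–S.5. The exponent depends on neither $d'$ nor $\varsigma$. It equals $2\alpha/(4\alpha+d)$ as soon as one bridge has smoothness at least $\alpha d/(2\alpha+d)$, a number below both $\alpha$ and $d/2$. Further smoothness of either bridge does not change it.

The laws in the lower bound come from a latent confounder $U$ with $(Y^a,W)\perp(A,Z)\mid U,X$, and their true CATE is $m^\star$.

**Estimation of the bridge functions.** We use the pseudo-outcome $\hat f=\hat f_1-\hat f_0$ of YKT, where
$$
\hat f_a(O)=\mathbb 1\{A=a\}\,\hat q_a(Z,X)\{Y-\hat h_a(W,X)\}+\hat h_a(W,X). \tag{4}
$$
The improvement comes from the bridge estimates. Fix an arm and drop its subscript. Write $q(z,x)=e(z)^\top\mathbf q(x)$ and $h(w,x)=e(w)^\top\mathbf h(x)$. Then (BF) reads
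$$
T^\top\mathbf q=g_q:=\mathbb E[e(W)\mid X],\qquad T\mathbf h=g_h:=\mathbb E[\mathbb 1\{A=a\}Ye(Z)\mid X].
$$
Let $L\le\ell_n$ be the number of indices with $\lambda_j\ge1/n$, and let $\Pi_L$ project onto them. We describe the estimate of $\mathbf q$.

A *stage* with levels $\rho_-\le\rho$ updates a previous estimate $\mathbf q^-$. Set
$$
D=\min(\Lambda,\rho),\quad \Omega=D\Lambda^{-1},\quad \mathcal S=\{j:\lambda_j>\rho_-\},\quad m=\lceil N(\rho)^{1/(2\beta_q+d)}\rceil,
$$
with the minimum taken along the diagonal. Let $k$ be the least multiple of $m$ that is at least $\max(m,\rho_-^{-1/\alpha})\log n$. Partition $[0,1]^d$ into coarse cubes of side $1/m$ and fine cubes of side $1/k$.

On a coarse cube $I$, a candidate $\mathbf q^u$ keeps the coordinates of $\mathbf q^-$ outside $\mathcal S$. Its coordinates in $\mathcal S$ form a polynomial $u$ of degree at most $\beta_q$ with $\sup_I|u|\le C_0$, for a large constant $C_0$. Define
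$$
\operatorname{res}(O;u)=\Pi_L\Omega\,e(W)\big\{\mathbb 1\{A=a\}\,e(Z)^\top\mathbf q^u(X)-1\big\}.
$$
Take two fresh folds of data, and let $\hat u$ minimize
$$
\sum_{i,i'}\operatorname{res}(O_i;u)^\top\operatorname{res}(O_{i'};u). \tag{5}
$$
The sum is over pairs, one from each fold, whose covariates share a fine cube of $I$. The stage repeats this fit on $\lceil\log^2n\rceil$ independent pairs of folds and returns the pointwise, coordinatewise median.

The full estimator has three steps.

**(Step A)** For a large fixed integer $G$, put $\rho_i=\rho_{\rm t}^{1-i/G}$. Start from $\mathbf q^{(0)}=0$. Obtain $\mathbf q^{(i)}$ by a stage with levels $(\rho_{i-1},\rho_i)$, for $i=1,\dots,G$.

**(Step B)** Estimate the entries of $T$ and $g_q$ with indices below $L$ by piecewise polynomial regression. Let $\tilde{\mathbf q}(x)$ minimize $|\hat T(x)^\top u-\hat g_q(x)|$ over $u\in\mathbb R^L$ with $|u|\le M$.

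**(Step C)** Assemble a vector whose $j$th coordinate is $0$ if $\lambda_j\le\rho_{\rm t}$. If $\rho_{i-1}<\lambda_j\le\rho_i$, use $\mathbf q^{(i)}_j$ when the first term attains the minimum defining $\delta(\lambda_j;\beta_q)$, and use $\tilde{\mathbf q}_j$ otherwise. Let $\hat{\mathbf q}(x)$ be a nearest point to this vector in $\{u\in\mathbb R^L:|u|\le M\}$, for the norm $\max_j|u_j|/\bar\delta(\lambda_j;\beta_q)$. Here
$$
\bar\delta(\rho;\beta)=\begin{cases}\max\{\delta(\rho;\beta),\rho_{\rm t}/\rho\},&\rho\ge\rho_{\rm t},\\ 1,&\rho<\rho_{\rm t}.\end{cases}
$$

To estimate $\mathbf h$, replace $(\beta_q,T^\top,g_q)$ by $(\beta_h,T,g_h)$ and use the residual $\Pi_L\Omega\,e(Z)\mathbb 1\{A=a\}\{e(W)^\top\mathbf h^u(X)-Y\}$.

**Proposition 1.** *For every $\varepsilon>0$ there is a $G$ such that, uniformly over $\mathcal P_{\rm p}$, with probability at least $1-1/n$,*
$$
|\hat{\mathbf q}_j(x)-\mathbf q_j(x)|\le n^\varepsilon\bar\delta(\lambda_j;\beta_q),\qquad
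|\hat{\mathbf h}_j(x)-\mathbf h_j(x)|\le n^\varepsilon\bar\delta(\lambda_j;\beta_h)
$$
*for all $x$ and all $j<L$.*

The proof is in Section S.3.

**Remark 3.1.** Multiplying residuals from distinct observations, as in (5), is the idea behind jackknife instrumental variables (Angrist et al., 1999). Bibaut et al. (2024) develop it nonparametrically, and Ghassami et al. (2025) debias the projected error for a similar purpose. What we add is the passage from weak to strong directions, with both resolutions tuned to the singular value. ⋄

### 3.3 Consequences for the oracle rate

The rate in Corollary 3 of YKT involves the smoothness of $q$ but not that of $h$. We therefore take $\beta_q=\beta$ and $\beta_h=0$. Put
$$
\bar s=\alpha+\beta+2\alpha\beta/d,\qquad s^\star=\min\{2\alpha,\bar s\}.
$$
Since $1-2r(\bar s)=(1-2r(\alpha))(1-2r(\beta))$, Theorem 3 gives $\theta=r(s^\star)$. Let $\mathcal P_{\rm p}(\gamma)$ be the submodel with $m^\star\in\Sigma(\gamma,M)$. Its oracle rate is $n^{-r(\gamma)}$.

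**Theorem 4.** *Let $\beta_h=0$ and $\gamma>0$, and let $M$ be sufficiently large.*

*(i) If $\gamma<s^\star$, the FW-learner with pseudo-outcome (4), a polynomial basis and $J\asymp n^{d/(2\gamma+d)}$ has root mean squared error at most $Cn^{-r(\gamma)}$ over $\mathcal P_{\rm p}(\gamma)$.*

*(ii) If $\gamma>s^\star$, every estimator misses the oracle rate by a power of $n$. Specifically, $\mathfrak R_n(\mathcal P_{\rm p}(\gamma))\ge n^{-r(2\alpha)-o(1)}$ for all $\gamma$, and for $\gamma>\bar s$,*
$$
\mathfrak R_n(\mathcal P_{\rm p}(\gamma))\ge n^{-\gamma/\{2\gamma+d+d(\gamma-\bar s)/(2\alpha)\}-o(1)} .
$$

*(iii) If $\beta\ge\alpha d/(2\alpha+d)$ and $\gamma\ge2\alpha$, then $\mathfrak R_n(\mathcal P_{\rm p}(\gamma))=n^{-2\alpha/(4\alpha+d)+o(1)}$, and the FW-learner attains this exponent.*

The proof is in Section S.6. At $\gamma=s^\star$, the FW-learner is within $n^\varepsilon$ of the oracle rate for any fixed $\varepsilon>0$. Within this model, the theorem answers the question in Remark 4.1 of YKT.

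## 4 Pseudo-Outcomes for Missing Outcome

Let $O=(X,Z,R,RY)$, where $Y\in[0,1]$ is seen only if $R=1$. The shadow variable $Z\in[0,1]$ satisfies $Z\perp R\mid X,Y$. The target is $m^\star(x)=\mathbb E[Y\mid X=x]$. Take $e$ to be the Legendre basis.

Let $t(z,y\mid x)$ be the density of $(R=1,Z,Y)$ given $X=x$. The model $\mathcal P_{\rm s}$ requires:

- $t$ and $p_X$ take values in $[1/M,M]$, and both $t$ and the density of $Z$ given $X$ lie in $\Sigma(\alpha,M)$;
- some $q\in\Sigma(\beta_q,M)$ solves $\mathbb E[q(Z,X)\mid Y,X,R=1]=Y$;
- $h(y,x)=1/\mathbb P(R=1\mid Y=y,X=x)$ lies in $\Sigma(\beta_h,M)$;
- $T(x)=\mathbb E[Re(Z)e(Y)^\top\mid X=x]$ satisfies (IP).

**Theorem 5.** *Theorem 3 holds for $\mathcal P_{\rm s}$ when $\beta_h\le\alpha$, and Theorem 4 holds for $\mathcal P_{\rm s}$ when $\beta_h=0$. The pseudo-outcome is $R\hat h(Y,X)\{Y-\hat q(Z,X)\}+\hat q(Z,X)$.*

The proof is in Section S.7.

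## 5 Discussion

In all three models, the doubly robust form proposed by YKT has the best possible bias exponent. Under unconfoundedness, ordinary nuisance estimates suffice. Under severe ill-posedness, we reach the optimum by tuning the bridge estimates direction by direction. The remaining obstacle is a part of the operator that is too weak to be detected.

Several questions remain open.

- The ill-posed results identify exponents only, and the tuning uses $\Lambda$ and the smoothness indices.
- When $\beta<\alpha d/(2\alpha+d)$ and $\gamma>s^\star$, Theorem 4 excludes the oracle rate but does not identify the exponent of $\mathfrak R_n$.
- For $\beta_h>0$ we determine the minimax bias, but not the oracle threshold for unrestricted estimators.
- Theorem 2 conditions on all confounders. It does not exclude gains from higher-order corrections when some are averaged out.

---

# Supplement

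## S.1 Proof of Theorem 1

Fix $x$ and put $b_\sigma=\int\hat f\,dP_{\sigma,V}-m_{\sigma,V}$, with $b_\sigma=\infty$ if the integral is undefined. All four values are functions of $V$ and the sample.

In case (a), $\sum_\sigma c_\sigma b_\sigma=-\Delta_x$ whenever the values are finite. The same holds in case (b) with $b_\sigma=\hat m(x)-m_{\sigma,V}$. By Cauchy–Schwarz, $\sum_\sigma b_\sigma^2\ge\Delta_x^2$.

Let $Q_\wedge$ be the minimum of $Q_0$ and the four measures $Q_\sigma$. Then $Q_0-Q_\wedge$ has mass at most $4\eta$. The Bayes risk at $x$ is
$$
\frac14\sum_\sigma\int b_\sigma^2\,dQ_\sigma\ge\frac14\int\Delta_x^2\,dQ_\wedge\ge\frac14\Big(\mathbb E\Delta_x^2-4\eta\sup_V\Delta_x^2\Big).
$$
Integrating over $x$ proves the theorem. ∎

**The bumps.** All our priors use the following functions. Fix a smooth $b$ with values in $[0,1]$ and support in $(0,1)^d$, equal to $1$ on a set of volume at least $3/4$. For amplitudes $\nu_i$ and integers $m_i$, put
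$$
\kappa_i(x)=\nu_i\sum_{\iota\in\{0,\dots,m_i-1\}^d}\omega_{i\iota}\,b(m_ix-\iota),\qquad i=1,2,
$$
where the $\omega_{i\iota}$ are independent fair signs. The Hölder norm of $\kappa_i$ of order $s$ is at most $C\nu_im_i^s$. Also,
$$
\int\kappa_1^2\ge\tfrac34\nu_1^2,\qquad \int\kappa_1^2\kappa_2^2\ge\tfrac12\nu_1^2\nu_2^2. \tag{6}
$$

For a given $x$, let $I_i$ be the cube of side $1/m_i$ containing it. Take $\sigma=(\sigma_1,\sigma_2)$ to be the signs of $I_1$ and $I_2$, and include all other signs in $V$. The law $Q_0$ is obtained by setting $\sigma=(0,0)$.

## S.2 Proof of Theorem 2

We use the classical rates of Stone (1982) in the following form.

**Lemma S.1.** *Suppose a response is bounded by $B$, its regression function lies in $\Sigma(s,CB)$ with $s>0$, and the design density is bounded above and below. Fit polynomials of degree $\lfloor s\rfloor$ by least squares on cubes of side $\asymp n^{-1/(2s+d)}$, and clip to $[-B,B]$. The fourth power of the $L_4$ error has mean at most $CB^4n^{-4r(s)}$. The uniform error is at most $B\ell_nn^{-r(s)}$ with probability at least $1-n^{-2}$.*

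*Proof.* By Bernstein's inequality, outside an event of probability $e^{-n^c}$, every cube contains of order $n^{2r(s)}$ points and has a well-conditioned rescaled Gram matrix. The fit then reproduces polynomials and has weights $O(n^{-2r(s)})$. Its conditional bias is $O(Bn^{-r(s)})$. By Hoeffding's inequality, its centered coefficients are conditionally sub-Gaussian on the same scale. Integration and a union bound give the two claims. ∎

**Upper bound.** Estimate $\pi$ by Lemma S.1 and clip it to $[1/M,1-1/M]$. Estimate $\mu_a$ within arm $a$, which has at least $cn$ observations except with exponentially small probability. The doubly robust pseudo-outcome has conditional bias
$$
\Big(\frac{\pi}{\hat\pi}-1\Big)(\mu_1-\hat\mu_1)-\Big(\frac{1-\pi}{1-\hat\pi}-1\Big)(\mu_0-\hat\mu_0).
$$
Cauchy–Schwarz and the $L_4$ bounds give the stated rate.

**Lower bound.** Let $Y\in\{\pm1\}$, $\pi=\frac12+\kappa_1$, $\mu_1=\kappa_2$ and $\mu_0=0$. Choose
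$$
m_1=\lceil n^{1/(2\alpha_\pi+d)}\rceil,\quad \nu_1=c_1m_1^{-\alpha_\pi},\quad m_2=\lceil n^{1/(2\alpha_\mu+d)}\rceil,\quad \nu_2=c_1m_2^{-\alpha_\mu}.
$$
For small $c_1$, these laws lie in $\mathcal P_{\rm u}$ and all conditional probabilities are bounded below. Hence
$$\mathrm{KL}(Q_\sigma\|Q_0)\le Cn\sum_i\nu_i^2m_i^{-d}\le Cc_1^2.$$
By Pinsker's inequality we may take $\eta=1/8$.

At $x$, write $\pi_\pm=\frac12\pm|\kappa_1(x)|$. The conditional probabilities are
$$
P_\sigma(1,y)=\tfrac12\pi_{\sigma_1}\big(1+y\sigma_2|\kappa_2(x)|\big),\qquad P_\sigma(0,y)=\tfrac12(1-\pi_{\sigma_1}).
$$
The coefficients $\sigma_1\sigma_2/\pi_{\sigma_1}$ annihilate both and have Euclidean norm at most $8$. Applied to $m_\sigma=\sigma_2|\kappa_2(x)|$, they give $2|\kappa_2|(1/\pi_+-1/\pi_-)$, whose modulus is at least $16|\kappa_1\kappa_2|$.

After normalization, $|\Delta_x|\ge2|\kappa_1\kappa_2|(x)$, and $\Delta_x$ does not depend on $V$. Theorem 1(a) and (6) give $\mathfrak B_n\ge c\nu_1\nu_2$. ∎

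## S.3 Proof of Proposition 1

We treat $\mathbf q$ and write $\beta=\beta_q$. The argument for $\mathbf h$ is identical after transposition. All minimizers are chosen measurably, and all folds have size $n'\ge n/\ell_n$.

By duality, (IP) implies
$$
|\Lambda^{-1}T^\top u|\le M|u|,\qquad |T_{jl}|\le M\min(\lambda_j,\lambda_l),\qquad \|T-\Pi_LT\|_{\rm op},\ \|T-T\Pi_L\|_{\rm op}\le M/n. \tag{7}
$$

The next lemma is an instance of the equivalence of $K$-functionals (Bergh and Löfström, 1976).

**Lemma S.2.** *For every $u\in\ell_2$, $\ |Du|/(\sqrt2M)\le|\Omega T^\top u|\le\sqrt2M|Du|$.*

*Proof.* Split a vector as $u=u'+u''$, where $u'$ contains the finitely many coordinates with $\lambda_j>\rho$. Since $\Omega=\min(1,\rho\Lambda^{-1})$,
$$
|\Omega T^\top u|\le\rho|\Lambda^{-1}T^\top u'|+|T^\top u''|\le M(\rho|u'|+|\Lambda u''|)\le\sqrt2M|Du|.
$$

For the converse, split $y=T^\top u=y'+y''$ in the same way. By (IP), the functional $Tv\mapsto\langle y',v\rangle$ is well defined and has norm at most $M|\Lambda^{-1}y'|$. The Riesz theorem gives $u_1$ with $T^\top u_1=y'$ and $|u_1|\le M|\Lambda^{-1}y'|$. Then $T^\top(u-u_1)=y''$, so
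$$
|Du|\le\rho|u_1|+|\Lambda(u-u_1)|\le M(\rho|\Lambda^{-1}y'|+|y''|)\le\sqrt2M|\Omega y|.\qquad∎
$$

**Lemma S.3.** *Let $n^{-1/2}\le\rho_-\le\rho\le1$, and let $\mathbf q^-$ be a fixed $\mathbb R^L$-valued function bounded by $\ell_n$. Put $E_-=\sup_x|\min(\Lambda,\rho_-)(\mathbf q^--\mathbf q)(x)|$. On each coarse cube $I$, with probability at least $3/4$, the minimizer of (5) satisfies*
$$
\sup_I|D(\mathbf q^{\hat u}-\mathbf q)|\le\ell_n\Big\{E_-+\rho m^{-\beta}+\sqrt{\frac{m^d}n}+\frac{\sqrt{m^dk^d}}{n\rho_-}\Big\}. \tag{8}
$$

*Proof.* Use the norm $\|v\|_I^2=m^d\int_I|v|^2$. Let $\mathcal H$ be the space of $\mathbb R^L$-valued functions on $I$ that are constant on fine cubes. Its dimension is $L(k/m)^d$.

For fold $s\in\{1,2\}$, define $\hat F_s(u)\in\mathcal H$ on each fine cube as $k^d/n'$ times the sum of that fold's residuals in the cube. Criterion (5) is a positive multiple of $\langle\hat F_1(u),\hat F_2(u)\rangle_I$. The mean $F(u)$ of $\hat F_s(u)$ is the fine-cube average of
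$$p_X\,\Pi_L\Omega T^\top(\mathbf q^u-\mathbf q).$$

*Approximation.* Let $u^\circ$ be the Taylor polynomial of the $\mathcal S$-coordinates of $\mathbf q$ at the center of $I$, or zero if $\beta=0$. By Bessel's inequality its error is at most $Cm^{-\beta}$, and it is a candidate when $C_0$ is large. Outside $\mathcal S$ we have $D=\min(\Lambda,\rho_-)$. Lemma S.2 therefore gives
$$
\|F(u^\circ)\|_I\le C\sup_I|D(\mathbf q^{u^\circ}-\mathbf q)|\le C(E_-+\rho m^{-\beta}). \tag{9}
$$

*Identification.* Let $\Gamma(x)$ be the restriction of $\Pi_L\Omega T(x)^\top D^{-1}$ to $\mathbb R^{\mathcal S}$. Since $D\ge\rho_-$ on $\mathcal S$, (7) shows that removing $\Pi_L$ changes it by at most $M/(n\rho_-)=o(1)$. By Lemma S.2, its singular values lie in $[c,C]$.

For unit vectors $y,y'$, the function $y^\top\Gamma(\cdot)y'$ is bounded by $C$. By (S), its Hölder norm of order $\alpha$ is at most $C/\rho_-$. If $\alpha>1$, the interpolation inequality $\|\nabla g\|_\infty\le C\|g\|_\infty^{1-1/\alpha}\|g\|_{C^\alpha}^{1/\alpha}$ bounds its gradient by $C\rho_-^{-1/\alpha}$. For every $\alpha>0$, then, $\Gamma$ oscillates by at most $C(\log n)^{-\min(\alpha,1)}$ on a fine cube.

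The function $v=D(u-u^\circ)$ is a polynomial of bounded degree, so $\sup_I|v|\le C\|v\|_I$ and $\sup_I|\nabla v|\le Cm\|v\|_I$. Since $k\ge m\log n$, the oscillation of $\Gamma v$ on a fine cube is $o(1)\|v\|_I$.

On a fine cube, $F(u)-F(u^\circ)$ is the average of $p_X$ times a weighted average of $\Gamma v$. Its length at $x$ is thus at least $M^{-1}\{c|v(x)|-o(1)\|v\|_I\}$. Consequently,
$$
\|F(u)-F(u^\circ)\|_I\ge c\|D(u-u^\circ)\|_I. \tag{10}
$$

*Noise.* Expand $u-u^\circ$ in an orthonormal polynomial basis, with coefficients $\vartheta_1,\dots,\vartheta_{L'}$ and $L'\le CL$. The coefficient vector has norm $\|u-u^\circ\|_I\le2C_0$. With $\vartheta_0=1$, write
$$
\Xi_s(u):=\hat F_s(u)-F(u)=\sum_{l=0}^{L'}\vartheta_l\Xi_{sl}.
$$
For $g\in\mathcal H$, the variable $\langle g,\Xi_{sl}\rangle_I$ is a centered mean of $n'$ independent terms bounded in modulus by $\ell_nm^d\mathbb 1_I(X)|g(X)|$. Hence the covariance operator of $\Xi_{sl}$ has norm at most $\ell_nm^d/n$.

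The vectors $F(u)$ span a deterministic space of dimension at most $L'+1$. Let $\Pi_F$ project onto it, and put
$$
\zeta_1=C\sum_{s,l}\|\Pi_F\Xi_{sl}\|_I,\qquad \zeta_2=C\sum_{l,l'}|\langle\Xi_{1l},\Xi_{2l'}\rangle_I| .
$$
The folds are independent, so $\mathbb E\langle\Xi_{1l},\Xi_{2l'}\rangle_I^2$ is the trace of the product of the two covariance operators. It follows that
$$
\mathbb E\zeta_1^2\le\ell_nm^d/n,\qquad \mathbb E\zeta_2^2\le\ell_nm^dk^d/n^2. \tag{11}
$$
For every candidate,
$$
|\langle F(u),\Xi_1(u)+\Xi_2(u)\rangle_I|\le\zeta_1\|F(u)\|_I,
$$
$$
|\langle\Xi_1(u),\Xi_2(u)\rangle_I-\langle\Xi_1(u^\circ),\Xi_2(u^\circ)\rangle_I|\le\zeta_2\|u-u^\circ\|_I .
$$

*Conclusion.* Put $\hat v=D(\hat u-u^\circ)$. Comparing the criterion at $\hat u$ and $u^\circ$ gives
$$
\|F(\hat u)\|_I^2\le3\|F(u^\circ)\|_I^2+2\zeta_1^2+2\zeta_2\|\hat v\|_I/\rho_- .
$$
With (10), this yields
$$\sup_I|\hat v|\le C\|\hat v\|_I\le C\{\|F(u^\circ)\|_I+\zeta_1+\zeta_2/\rho_-\}.$$
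Now (9), (11) and Markov's inequality prove (8). ∎

**Step A.** Condition on the earlier stages. By Hoeffding's inequality, (8) holds in a majority of the repetitions on all $m^d\le Cn$ cubes, except with probability $Cn\exp(-\log^2n/8)$. The medians then satisfy (8) with a further factor $\sqrt L$. Every coordinate stays bounded by $C_0$, so Lemma S.3 applies at the next stage.

At stage $i$, write $\rho=\rho_i$ and $N=N(\rho)\ge1$. We have $\rho/\rho_-\le n^{1/G}$ and $m^d\le CN$. By (2),
$$
\frac1{n\rho^2}\le\frac1N,\qquad \frac{\max(m^d,\rho^{-d/\alpha})}{n^2\rho^4}\le\frac CN .
$$
Both $m^{-\beta}$ and $\sqrt{m^d/N}$ are at most $CN^{-r(\beta)}$. So the last three terms of (8) are at most $\ell_nn^{C/G}\rho N^{-r(\beta)}$, where the $C$ in the exponent does not depend on $G$.

The function $\rho N(\rho)^{-r(\beta)}$ is a maximum of two power functions. On any interval it is therefore largest at an endpoint. The initial weighted error is at most $M\rho_{\rm t}$, and each of the $G$ stages multiplies the inherited error only by $\ell_n$. Induction gives
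$$
\sup_x|\min(\Lambda,\rho_i)(\mathbf q^{(i)}-\mathbf q)|\le\ell_nn^{C/G}\max\{\rho_{\rm t},\ \rho_iN(\rho_i)^{-r(\beta)}\}.
$$
If $\rho_{i-1}<\lambda_j\le\rho_i$, the error of coordinate $j$ is thus at most $\ell_nn^{C/G}\max\{\rho_{\rm t}/\lambda_j,\ N(\lambda_j)^{-r(\beta)}\}$.

**Step B.** By Lemma S.1, the estimated entries of $T$ and $g_q$ have uniform error at most $\ell_n\rho_{\rm e}$, except with probability $\ell_n/n^2$. The vector $\Pi_L\mathbf q$ is feasible. Comparing $\tilde{\mathbf q}$ with it and using (7) gives $|T^\top(\tilde{\mathbf q}-\mathbf q)|\le\ell_n\rho_{\rm e}$. By (IP), coordinate $j$ has error at most $\ell_n\rho_{\rm e}/\lambda_j$.

**Step C.** The assembled vector has error at most $\ell_nn^{C/G}\bar\delta(\lambda_j;\beta)$ in every coordinate $j<L$. The projection at most doubles this bound, because $\Pi_L\mathbf q$ lies in the ball. Taking $G$ large completes the proof. ∎

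## S.4 Proof of (3) and of the upper bound in Theorem 3

**Proof of (3).** Write $\rho=n^{-t}$, and write the product in (3) as $n^{-\Theta(t)}$ for $0\le t\le r(2\alpha)$. On $[r(\alpha),r(2\alpha)]$, the function $\Theta$ is affine, and $\Theta(r(2\alpha))=r(2\alpha)$. On $[0,r(\alpha)]$,
$$
\Theta(t)=t+\max\{r(\beta_q)(1-2t),\,r(\alpha)-t\}+\max\{r(\beta_h)(1-2t),\,r(\alpha)-t\}.
$$
This is nonincreasing on $[0,t^\star]$. On $[t^\star,r(\alpha)]$ it equals $t+(r(\beta_q)+r(\beta_h))(1-2t)$.

If $r(\beta_q)+r(\beta_h)\le1/2$, the last expression is smallest at $t^\star$. Otherwise it exceeds $1/2>r(2\alpha)$ throughout. In both cases $\min\Theta=\theta$. ∎

**Upper bound.** Since $t_a\le M$ and $|\hat{\mathbf q}|,|\hat{\mathbf h}|\le M$, the conditional second moment of (4) is bounded by a constant. Its conditional bias for $\mathbb E[h_a(W,X)\mid X]$ is
$$
\hat{\mathbf q}^\top g_h-\hat{\mathbf q}^\top T\hat{\mathbf h}+g_q^\top\hat{\mathbf h}-g_q^\top\mathbf h=-(\hat{\mathbf q}-\mathbf q)^\top T(\hat{\mathbf h}-\mathbf h).
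$$
On the event of Proposition 1, (7) bounds its modulus by
$$
\frac Cn+Mn^{2\varepsilon}\sum_{j,l<L}\min(\lambda_j,\lambda_l)\,\bar\delta(\lambda_j;\beta_q)\,\bar\delta(\lambda_l;\beta_h).
$$

The function $\bar\delta$ is nonincreasing in $\rho$ and at most $1$. With $\rho=\min(\lambda_j,\lambda_l)$, each summand is therefore at most $\rho\,\bar\delta(\rho;\beta_q)\bar\delta(\rho;\beta_h)$. This quantity either is at most $\rho_{\rm t}$ or equals $\rho\,\delta(\rho;\beta_q)\delta(\rho;\beta_h)$. By (3), it is at most $n^{-\theta}$.

Off the event, the bias is bounded. Its mean square is thus at most $\ell_nn^{4\varepsilon-2\theta}+C/n$. Since $\theta<1/2$ and $\varepsilon$ is arbitrary, the claim follows. ∎

## S.5 Proof of the lower bound in Theorem 3

Fix $\varepsilon>0$ and $\rho\in[\rho_{\rm t},1]$, and write $N=N(\rho)$. Let $\lambda=\lambda_{2j}$ be the largest value of the sequence that is at most $\rho n^{-\varepsilon}$. Then $j\le\ell_n$ and $\lambda=\rho n^{-\varepsilon-o(1)}$. Write $\mathbf 1_l$ for the coordinate vectors of $\ell_2$.

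**The laws.** Let $K(x)$ be the matrix $c_0\operatorname{diag}(0,\lambda_1,\lambda_2,\dots)$ with its block $\{2j-1,2j\}$ multiplied by the rotation through an angle $\phi(x)$. Let $\boldsymbol\kappa_1(x)$ and $\boldsymbol\kappa_2(x)$ be supported on that block and have length at most $1/4$. Take $X$ uniform and $Y\in\{\pm1\}$, and set
$$
\begin{aligned}
p(1,z,w,y\mid x)&=\tfrac14\big[1+e(z)^\top Ke(w)+y\,e(z)^\top K\boldsymbol\kappa_2\big],\\
p(0,z,w,y\mid x)&=\tfrac14\big[1+e(z)^\top Ke(w)+2\boldsymbol\kappa_1^\top Ke(w)\big].
\end{aligned}\tag{12}
$$
The density of $W$ given $X$ is $1+\boldsymbol\kappa_1^\top Ke(w)$. Orthonormality shows that the bridge equations hold with
$$
q_a=2\{1+(2a-1)\boldsymbol\kappa_1^\top e(z)\},\qquad h_1=\boldsymbol\kappa_2^\top e(w),\qquad h_0=0.
$$
Hence
$$
m^\star=\boldsymbol\kappa_1^\top K\boldsymbol\kappa_2. \tag{13}
$$

These laws have a causal representation. Factor $K=K_1K_2$, where $K_1=\operatorname{diag}(0,\sqrt{c_0\lambda_1},\sqrt{c_0\lambda_2},\dots)$ and $K_2$ is $K_1$ with the block rotated. Given $X$, let $(A,Z,U)$ have density
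$$\tfrac12\big[1+e(z)^\top K_1e(u)+2(1-a)\boldsymbol\kappa_1^\top K_1e(u)\big].$$
Given these variables, let $(W,Y^1)$ have density
$$\tfrac12\big[1+e(U)^\top K_2e(w)+y\,e(U)^\top K_2\boldsymbol\kappa_2\big],$$
and let $Y^0$ be an independent fair sign. Integrating out $U$ gives (12), and $\mathbb E[Y^1-Y^0\mid X]$ equals (13).

Since $\sum_l\sqrt{\lambda_l}(1+l)^C<\infty$, we can fix $c_0$ so small that the nonconstant terms in each bracket have total modulus at most $1/2$. This gives positivity and (B).

Put $\bar K=\mathbf 1_0\mathbf 1_0^\top+K$. Then $T_1=\bar K/2$ and $T_0=(\mathrm{Id}+2\mathbf 1_0\boldsymbol\kappa_1^\top)\bar K/2$. Rotations preserve length, $|2\boldsymbol\kappa_1|\le1/2$, and $|\Lambda(2u_0\boldsymbol\kappa_1)|\le|\Lambda u|/2$. So (IP) holds for large $M$.

**The prior.** Let $\delta_1=\delta(\rho;\beta_q)$ and $\delta_2=\delta(\rho;\beta_h)$. By (2), $N\delta_i^2\ge1$. Use the bumps of Section S.1 with
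$$
\nu_i=n^{-\varepsilon}\delta_i,\qquad m_i=\lceil(N\delta_i^2)^{1/d}\rceil,\qquad \boldsymbol\kappa_i=\kappa_i\mathbf 1_{2j-1}.
$$
If $\rho\ge\rho_{\rm e}$, take $\phi\equiv0$. Otherwise put $k=\lceil\rho^{-1/\alpha}\rceil$ and
$$
\phi(x)=\sum_{\iota\in\{0,\dots,k-1\}^d}\varphi_\iota\,\chi(kx-\iota).
$$
Here the $\varphi_\iota$ are independent and uniform on $[0,2\pi]$. The function $\chi$ is smooth, equals $1$ on $[0,1]^d$, and is supported in $(-1,2)^d$. Thus $\phi(x)$ is uniform modulo $2\pi$ at every $x$.

Definition (2) gives $\delta_1m_1^{\beta_q}\le C$ and $\delta_2m_2^{\beta_h}\le C$. It also gives $\rho\delta_i\le\rho_{\rm e}$ and $m_i^d\le Cn\rho_{\rm e}^2=C\rho_{\rm e}^{-d/\alpha}$, so $\rho\delta_im_i^\alpha\le C$. Finally, $\rho k^\alpha\le C$.

Every $x$-dependent term in (12) and in the bridges therefore has the relevant Hölder norm at most $\ell_nn^{-\varepsilon}$. The other terms have bounded norms. So the prior is supported on $\mathcal P_{\rm p}$.

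**Reduction to coin flips.** Put
$$
(v_1,\dots,v_6)=(\cos\phi,\ \sin\phi,\ \kappa_1\cos\phi,\ \kappa_1\sin\phi,\ \kappa_2\cos\phi,\ \kappa_2\sin\phi).
$$
Then (12) has the form
$$
p(\cdot\mid x)=p_0+\lambda\sum_{l=1}^6v_l(x)g_l . \tag{14}
$$
Here $p_0\ge1/8$ is a known density, and the known functions $g_l$ integrate to zero and are bounded by $\ell_n$.

Consider instead observations $(X_i,l_i,\xi_i)$, where $l_i$ is uniform on $\{1,\dots,6\}$ and $\xi_i$ is a sign with conditional mean $\rho v_{l_i}(X_i)$. Drawing from $p_0+6(\lambda/\rho)\xi_ig_{l_i}$, which is a density for large $n$, reproduces (14). This randomization involves no unknown parameter. It therefore suffices to bound divergences in the coin experiment.

**The information bound.** Fix $x$. Add to $V$ the phases $\varphi_\iota$ with $\chi(kx-\iota)\neq0$, of which there are at most $3^d$. Then $V$ determines $\phi(x)$.

Call observation $i$ *active of type 1* if $l_i\in\{3,4\}$ and $X_i\in I_1$. Call it *active of type 2* if $l_i\in\{5,6\}$ and $X_i\in I_2$. Everything except the active signs has the same law under $Q_\sigma$ and $Q_0$. Under $Q_0$, the active signs are independent fair coins.

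Let $\mathcal F_i$ be generated by $V$ and all data except $\xi_i$. A sign with mean $t$ has divergence at most $t^2$ from a fair sign. The chain rule and Jensen's inequality give
$$
\mathrm{KL}(Q_\sigma\|Q_0)\le\rho^2\sum_{s=1}^2\nu_s^2\sum_{i=1}^n\mathbb E_\sigma\Big[\mathbb 1\{i\text{ active of type }s\}\,\big|\mathbb E_\sigma[\exp(\mathrm i\phi(X_i))\mid\mathcal F_i]\big|^2\Big]. \tag{15}
$$

If $\rho\ge\rho_{\rm e}$, then $N=n\rho^2$, and (15) is at most $N\sum_s\nu_s^2m_s^{-d}\le2n^{-2\varepsilon}$.

Suppose $\rho<\rho_{\rm e}$, and let $\iota$ index the cube of side $1/k$ containing $X_i$. With probability at most $(3/k)^d$, the phase $\varphi_\iota$ is part of $V$. In that case we bound the squared modulus in (15) by $1$.

Otherwise, condition also on all the other phases, which can only increase the expected square. Now $\phi(X_i)$ is $\varphi_\iota$ plus a known number. By Pinsker's inequality, the squared modulus is at most twice the divergence of the posterior of $\varphi_\iota$ from its uniform prior.

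The mean of that divergence is the conditional mutual information between $\varphi_\iota$ and the signs other than $\xi_i$. Only observations with $\chi(kX_{i'}-\iota)\ne0$ depend on $\varphi_\iota$. Comparing their signs with fair coins bounds the information by $\rho^2$ times their number. Given $X_i$, that number has mean at most $n(3/k)^d$. Therefore
$$
\mathrm{KL}(Q_\sigma\|Q_0)\le3^d\sum_{s=1}^2\nu_s^2\Big\{\frac{n\rho^2}{k^d}+\frac{2n^2\rho^4}{k^dm_s^d}\Big\}\le Cn^{-2\varepsilon},
$$
because $n\rho^2/k^d\le1$ and $n^2\rho^4/k^d\le N$. In both cases, Theorem 1 applies with $\eta=o(1)$.

**Conclusion.** Given $V$, the law (14) at $x$ is affine in $(\sigma_1,\sigma_2)$, so $c_\sigma=\sigma_1\sigma_2/2$ annihilates it. By (13),
$$\Delta_x=2c_0\lambda\,|\kappa_1(x)\kappa_2(x)|\cos\phi(x).$$
Since $\mathbb E\cos^2\phi(x)\ge1/2$, Theorem 1(a) and (6) give
$$
\mathfrak B_n\ge c\lambda\nu_1\nu_2=\rho\,\delta_1\delta_2\,n^{-3\varepsilon-o(1)} .
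$$
Choose $\rho$ to attain the maximum in (3), and let $\varepsilon$ decrease to zero. ∎

## S.6 Proof of Theorem 4

**Upper bounds.** Use half of the sample to build (4) and the other half for the FW-learner. For polynomials ordered by degree, Jackson's theorem gives $E_J(m^\star)\le CJ^{-\gamma/d}$. By (1) and Theorem 3, the root mean squared error is at most
$$C\big(n^{-r(\gamma)}+n^{-r(s^\star)+\varepsilon}\big).$$
This proves (i). It also proves the upper bound in (iii), since $\beta\ge\alpha d/(2\alpha+d)$ is equivalent to $s^\star=2\alpha$.

**Lower bounds.** Use the construction of Section S.5 with $\rho<\rho_{\rm e}$ and one change: let $\boldsymbol\kappa_2(x)$ be $n^{-\varepsilon}\mathbf 1_{2j-1}$ rotated through $-\phi(x)$. The bridge $h_1$ remains bounded.

Now $K\boldsymbol\kappa_2=c_0\lambda n^{-\varepsilon}\mathbf 1_{2j-1}$ is constant and known. Its contribution to (12) can be included in $p_0$, so the information bound holds with $\nu_2=0$. By (13),
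$$m^\star=c_0\lambda n^{-\varepsilon}\kappa_1.$$

This target lies in $\Sigma(\gamma,M)$ provided $\rho\delta_1m_1^\gamma\le C$. Under that condition, Theorem 1(b) with $c_\sigma=\sigma_1/2$ gives
$$
\mathfrak R_n(\mathcal P_{\rm p}(\gamma))\ge\rho\,\delta_1\,n^{-3\varepsilon-o(1)}. \tag{16}
$$

First take $\rho=\rho_{\rm t}$. Then $N=\delta_1=m_1=1$, so the condition holds for every $\gamma$. Letting $\varepsilon$ decrease to zero gives the first bound in (ii) and completes (iii).

Next, for $\gamma>\bar s$, define $m$ and $\rho$ by
$$
n=m^{2\gamma+d+d(\gamma-\bar s)/(2\alpha)},\qquad \rho=m^{\beta-\gamma}.
$$
Using $d(\bar s-\beta)/\alpha=2\beta+d$, we obtain
$$
n\rho^{2+d/\alpha}=m^{-d(\gamma-\bar s)/(2\alpha)}<1,\qquad N(\rho)=m^{2\beta+d}\ge1 .
$$
Thus $\rho_{\rm t}\le\rho<\rho_{\rm e}$, $\delta_1=m^{-\beta}$ and $m_1=\lceil m\rceil$. Since $\rho\delta_1=m^{-\gamma}$, the smoothness condition holds, and (16) gives the second bound in (ii).

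The first exponent is smaller than $r(\gamma)$ when $\gamma>2\alpha$, and the second is smaller when $\gamma>\bar s$. This covers every $\gamma>s^\star$. ∎

## S.7 Proof of Theorem 5

**Upper bounds.** The coefficient vectors satisfy
$$T^\top\mathbf q=\mathbb E[RYe(Y)\mid X],\qquad T\mathbf h=\mathbb E[e(Z)\mid X].$$
Both right sides are $\alpha$-Hölder. In (5), use the observable residuals
$$
\Pi_L\Omega\,Re(Y)\{e(Z)^\top\mathbf q^u(X)-Y\},\qquad \Pi_L\Omega\,e(Z)\{Re(Y)^\top\mathbf h^u(X)-1\}.
$$
They are bounded by $\ell_n$, and their conditional means are $\Pi_L\Omega T^\top(\mathbf q^u-\mathbf q)$ and $\Pi_L\Omega T(\mathbf h^u-\mathbf h)$. These are the only properties of the residuals, besides being affine in $u$, that Section S.3 uses.

The pseudo-outcome has a bounded conditional second moment and bias $-(\hat{\mathbf q}-\mathbf q)^\top T(\hat{\mathbf h}-\mathbf h)$. The upper bounds of Sections S.4 and S.6 follow.

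**Lower bounds.** Keep $K$, $\boldsymbol\kappa_1$ and $\boldsymbol\kappa_2$ from Section S.5 or S.6. For large $n$, the rotated block does not contain index $1$. Put $\psi=\boldsymbol\kappa_1^\top K\boldsymbol\kappa_2$ and
$$
t=\tfrac12\big[1+e(z)^\top Ke(y)-e_1(z)\boldsymbol\kappa_1^\top Ke(y)\big],\qquad
h=2+\boldsymbol\kappa_2^\top e(y)+\frac{\psi\,e_1(y)}{c_0\lambda_1}.
$$
Give $(Z,Y)$ the conditional density $th$, and let $R=1$ with probability $1/h(Y,X)$. Since $y=\frac12+e_1(y)/\sqrt{12}$, orthonormality gives
$$
q=\frac12+\frac{e_1(z)+\boldsymbol\kappa_1^\top e(z)}{\sqrt{12}\,c_0\lambda_1},\qquad
m^\star=\frac12+\frac{\psi}{2\sqrt{12}\,c_0\lambda_1}.
$$

The density of $(R=0,Z)$ is
$$\int t\,(h-1)\,dy=\tfrac12\big[1+e(z)^\top K\boldsymbol\kappa_2\big],$$
because the two terms involving $\psi$ cancel. The observed law therefore has the form (14).

Here $T=(\mathrm{Id}-\mathbf 1_1\boldsymbol\kappa_1^\top)\bar K/2$, which satisfies (IP) as before because $\lambda\le\lambda_1$. The only new smoothness requirement concerns $\psi$ inside $h$. Its Hölder norm of order $\alpha$ tends to zero, which suffices when $\beta_h\le\alpha$.

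The target is a fixed, nonconstant affine function of (13), so the lower bounds of Sections S.5 and S.6 apply. ∎
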